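# Fault Immune Real-time Prices on Transport Networks: A Tight Logarithmic Worst-Case Overcharge under Correlated Load Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider utilities that are spread over $n$ zones, buy electricity day-ahead, and settle their load prediction errors at zonal real-time prices. Balancing energy moves between zones at linear cost, without capacity limits. For one zone and symmetric piece-wise linear prices, Zhao, Yi, Chen, Wu, and Xu showed that bidding according to prediction is fault immune: faulty bids by others never raise a rational utility's expected cost. We ask what this protection costs on a network. We consider all odd monotone pricing rules that always cover the balancing cost, and measure the overcharge as the worst-case ratio of payments to that cost. Fault immunity for all independent Gaussian errors is possible without overcharge if and only if the transfer costs form a tree metric. For non-negatively correlated Gaussian errors, the least overcharge on the worst network is $\Theta(\log n)$, and the lower bound holds on planar networks. The rule attaining the upper bound has a unique and efficient pure equilibrium, and it also covers independent symmetric unimodal errors. If immunity is required only for independent errors, we prove a lower bound of $\Omega(\sqrt{\log n})$, which leaves a gap.

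## I. Introduction

In a deregulated electricity supply chain, a utility procures energy in two steps.

- *Day-ahead market:* it commits to a quantity based on a net load forecast.
- *Real-time market:* it settles the remaining mismatch at a price that responds to everybody's mismatch.

The second step exposes each utility to the mistakes of the others. Zhao et al. [1] found that, in their symmetric model, this exposure is harmless. A utility that bids its prediction pays no more in expectation when others deviate, however they do so.

Their model has one price and one aggregate mismatch. Actual markets join many zones, and offsetting a surplus in one zone against a shortage in another incurs losses and transfer charges. A faulty bid can then change the route along which a distant utility is balanced. We study whether the operator can choose prices that still protect that utility.

### A. Related Work

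Earlier work bears on this question in three ways.

The first concerns *equilibria of electricity markets*. Study [1] proves uniqueness, efficiency, and fault immunity in the sense of [2] for one zone, and names network effects as future work. Existence and efficiency of equilibria under locational prices are studied in [3], [4], and incentives to report demand truthfully in [5]. To our knowledge, fault immunity of locational prices has not been studied.

The second concerns *cost sharing*. Study [6] compares allocations of a pooled imbalance cost by budget balance and stability. The conflict between budget balance and cross-monotonicity is the subject of [7]. Study [8] shows that Steiner tree costs have no constant-factor submodular approximation. In [7], [8] the players have deterministic requests, whereas our mismatches are random and can cancel.

The third concerns the *geometry of transportation cost*.

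- Random trees [9] embed the transportation cost norm on $n$ points into $L_1$ with distortion $O(\log n)$ [10]. Our upper bound uses this construction.
- The norm embeds isometrically into $L_1$ exactly for tree metrics [11].
- Logarithmic distortion is necessary on hypercubes [12]. For diamond graphs, the bound $\Omega(\sqrt{\log n})$ of [13] was recently improved to $\Omega(\log n)$, which also holds for grids [14], [15].

These lower bounds apply to pricing rules whose revenue is an $L_1$ norm. We know of no such representation for general fault immune rules, and our proofs use none. The networks in our lower bounds are the diamond graphs of [16], with more branches. Tracking the average stretch across their levels is also a known device [17].

### B. Contributions

We ask three questions.

- On which networks can fault immune prices collect exactly the balancing cost?
- Can a unique, efficient, and fault immune equilibrium be obtained on every network?
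- How much must the operator overcharge to obtain immunity?

For linear transfer costs and odd monotone pricing rules, we answer them as follows.

- Exact cost recovery is compatible with fault immunity, for either error class of [1], precisely on tree metrics.
- Every network has a rule with all three equilibrium properties, for both error classes, and overcharge $O(\log n)$.
- On some planar networks, *every* cost-covering rule that is immune for non-negatively correlated Gaussian errors has overcharge $\Omega(\log n)$. This is the main result. Immunity for independent Gaussian errors already forces $\Omega(\sqrt{\log n})$.

Sec. II gives the model. Sec. III constructs immune rules and treats exact cost recovery. Sec. IV gives the lower bounds, Sec. V an example, and Sec. VI the conclusion. Proofs are in the appendix.

## II. Problem Formulation

We consider one trading hour, a set $V$ of $n$ zones, and a balancing hub $0$. We write $\mathbf 1_v\in\mathbb R^V$ for the unit vector of zone $v$, and put $\mathbf 1_0=0$. For $A\subseteq V$ we write $x(A)=\sum_{v\in A}x_v$.

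### A. Utility Bidding and Load Mismatch Modeling

Utility $i\in\{1,\dots,N\}$ serves the net load $D_i$ in zone $v(i)$ and predicts it with error $\epsilon_i$. As in [1], it buys its prediction minus $\mu_i$ at the day-ahead price $p_d$. Its mismatch and the vector of zonal mismatches are
$$\Delta_i=\mu_i-\epsilon_i,\qquad x=\sum_i\Delta_i\mathbf 1_{v(i)}.$$
Thus $\mu_i=0$ means bidding according to prediction.

A *market* specifies $N$, the zones $v(i)$, and the law of the errors. We use the two classes of zero-mean errors from [1]:

- **(I)** independent errors with symmetric unimodal densities and finite variances;
- **(G)** jointly Gaussian errors with positive variances and non-negative correlations.

Independent Gaussian errors belong to both classes.

### B. Real-time Balancing Cost and Spot Pricing Model

A *network* is a connected graph on $V\cup\{0\}$ with a positive cost per unit of flow on each edge. Let $d$ be its shortest-path metric. The hub supplies or absorbs any amount of energy, and its regulation premium is included in the costs of its edges. By linear programming duality, the least cost of balancing $x$ is the norm
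$$\Phi(x)=\max\{\langle q,x\rangle:\ q_0=0,\ |q_u-q_v|\le d(u,v)\text{ for all }u,v\}.\tag{1}$$

The spot price in zone $v$ is $p_d+p_v(x)$.

**Definition 1.** A *pricing rule* is a Borel map $p:\mathbb R^V\to\mathbb R^V$ that is odd and monotone, that is, $p(-x)=-p(x)$ and $\langle x-y,p(x)-p(y)\rangle\ge0$. It is *$\beta$-balanced* if
$$\Phi(x)\le\langle x,p(x)\rangle\le\beta\,\Phi(x)\quad\text{for all }x.\tag{2}$$
We call the least such $\beta$ the *overcharge*.

**Remarks:** (i) For $n=1$, pricing rules are the general pricing models of [1, Theorem 6]. (ii) Marginal-cost prices, which select a maximizer in (1), are 1-balanced. For $n=1$ they are the discontinuous premium in [1].

### C. Cost Function of Utilities and Fault Immunity

Treating $D_i>0$ as a constant, as in [1], the expected average buying cost of utility $i$ is $p_d+C_i/D_i$, where
$$C_i(\boldsymbol\mu)=\mathbb E\big[\Delta_i\,p_{v(i)}(x)\big].$$
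Each utility chooses $\mu_i$ to minimize $C_i$. These expectations exist for every balanced rule, since such a rule grows at most linearly (Appendix B-2).

**Definition 2.** A rule is *fault immune* for a class of errors if, in every market with errors in that class,
$$C_i(0,\boldsymbol\mu_{-i})\le C_i(\mathbf 0)\quad\text{for all }i\text{ and all }\boldsymbol\mu_{-i}\in\mathbb R^{N-1}.$$

This is the $(0,N-1)$ fault immunity of [1]. Adding a linear map to $p$ changes both sides by the same constant. The slope term of the pricing model in [1] therefore has no effect on immunity, and we omit it.

## III. Main Results: Fault Immune Pricing Rules

### A. Uniqueness, Efficiency, and Robustness under Regional Pricing

A *regional rule* is given by a family of regions $A\subseteq V$ that covers $V$, with premiums $w_A>0$:
$$p_v(x)=\sum_{A\ni v}w_A\operatorname{sgn}x(A).\tag{3}$$
We call $d$ a *tree metric* if it is the restriction of the path metric of a weighted tree, which may have extra vertices.

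**Theorem 1.** *(1) Under a regional rule, in every market of class (I) or (G), $\boldsymbol\mu=\mathbf 0$ is the unique pure strategy Nash Equilibrium. It minimizes both $\sum_iC_i$ and $\mathbb E\Phi(x)$. The rule is fault immune for both classes.*

*(2) Every network has an $O(\log(n+1))$-balanced regional rule. If $d$ is a tree metric, it has a 1-balanced one.*

**Remarks:** Each region acts as a copy of the one-zone market of [1]. The regions and premiums depend only on the network, so the operator needs no knowledge of the error distributions.

### B. Exact Cost Recovery

To treat arbitrary rules, we first pass to a norm. Let $X$ be a standard Gaussian. For a norm $\Psi$, a zone $m$, and $\sigma>0$, define
$$h_m(x,\sigma)=\mathbb E\big[X\,\partial_m\Psi(x+\sigma X\mathbf 1_m)\big].$$
Under the prices $\nabla\Psi$, a rational utility in zone $m$ with mismatch $\sigma X$ pays $\sigma h_m(x,\sigma)$ when the others' mismatch is $x$.

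**Lemma 1.** *Suppose a $\beta$-balanced rule is fault immune for independent Gaussian errors. Then there is a norm $\Psi$ with $\Phi\le\Psi\le\beta\Phi$ such that*
$$\mathbb E\,h_m(Y+t,\sigma)\le\mathbb E\,h_m(Y,\sigma)\tag{4}$$
*for all $m$, all $\sigma>0$, all $t\in\mathbb R^V$, and all centered Gaussian vectors $Y$ with diagonal covariance. If the rule is fault immune for (G), then (4) holds whenever the covariance of $Y$ has non-negative entries. Singular covariances are allowed.*

By conditioning, $t$ in (4) may also be a random vector independent of $Y$.

**Theorem 2.** *The following are equivalent.*

*(a) $d$ is a tree metric.*

*(b) Some 1-balanced rule is fault immune for both (I) and (G).*

*(c) Some 1-balanced rule is fault immune for independent Gaussian errors.*

**Remarks:** Marginal-cost pricing thus fails to be fault immune on every network whose metric is not a tree metric. Sec. V shows that the damage can be an unbounded factor with only three zones.

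## IV. Main Results: Limits of Fault Immune Pricing

### A. Correlated Prediction Errors

Fix integers $K\ge2$ and $k\ge1$. Start with $V_0=\{v_0\}$ and one oriented edge, $E_0=\{(0,v_0)\}$. For $j=1,\dots,k$, replace each $(a,b)\in E_{j-1}$ by $K$ paths $(a,m),(m,b)$, each with a new midpoint $m$. Let $E_j$ be the set of new edges and $V_j$ the set of new midpoints. Write $e(m)=(a,b)$ for the edge that $m$ splits. Then
$$|E_j|=(2K)^j,\qquad |V_j|=2^{j-1}K^j\quad(j\ge1).$$
The *diamond network* has edge set $E_k$, and each edge costs $2^{-k}$. It is planar and has at most $(2K)^k$ zones.

The lower bound combines three facts. The first says that a group of utilities must pay for most of the mismatch it creates.

**Lemma 2.** *Let $\Psi$ be a norm. Let $S=\sum_{m\in U}s_mX_m\mathbf 1_m$, where $U\subseteq V$, $s_m>0$, and the $X_m$ are independent standard Gaussians. Let $Y$ be an independent centered Gaussian vector. Then*
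$$\sum_{m\in U}s_m\,\mathbb E\,h_m(Y+S-s_mX_m\mathbf 1_m,\ s_m)\ \ge\ \mathbb E\Psi(S)-\mathbb E\Psi(Y).$$

The second converts payments into price sensitivity at mismatches of *prescribed signs*. For $\alpha\in(0,1/4]$, let $\xi$ have the Pareto law $\Pr(\xi>r)=r^{-\alpha}$, $r\ge1$. Define the sensitivities
$$\omega_v(x,s)=\frac{\Psi(x+s\mathbf 1_v)+\Psi(x-s\mathbf 1_v)-2\Psi(x)}{s},\qquad W_v(x,s)=\mathbb E\,\omega_v(x,s\xi).$$

**Lemma 3.** *There are absolute constants $\alpha\in(0,1/4]$ and $c_1$ with the following property. Suppose a norm satisfies (4) for all covariances with non-negative entries. Then, for all non-negative vectors $u^+,u^-$ and independent standard Gaussians $Z_1,Z_2$,*
$$\mathbb E\,h_m(Z_1u^+-Z_2u^-,\sigma)\le c_1\int_{[1,2]^2}W_m(z_1u^+-z_2u^-,\sigma)\,dz .$$

We fix this $\alpha$. The third fact says that, for suitable signs, the sensitivities at all levels add up to a price difference across a single edge.

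Let $\sigma_j=\lambda^{-j}$, and let $\xi_0,\dots,\xi_k$ be independent copies of $\xi$. We attach non-negative vectors $(u_e^+,u_e^-)$ to each edge $e$ of each level.

- The edge in $E_0$ receives $(\xi_0\mathbf 1_{v_0},0)$.
- If $m\in V_j$ splits $e=(a,b)$, then $(a,m)$ receives $(u_e^++\sigma_j\xi_j\mathbf 1_m,\ u_e^-)$, and $(m,b)$ receives $(u_e^+,\ u_e^-+\sigma_j\xi_j\mathbf 1_m)$.

For $z\in[1,2]^2$, put
$$x_e=z_1u_e^+-z_2u_e^-,\qquad J_j(z)=K^{-j}\sum_{m\in V_j}\mathbb E\,W_m(x_{e(m)},\sigma_j).$$

**Lemma 4.** *There is an absolute constant $\lambda\ge3$ such that, for all $K$ and $k$, all $z\in[1,2]^2$, and every norm $\Psi\le\beta\Phi$,*
$$\sum_{j=1}^kJ_j(z)\le26\beta .$$

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every $n\ge2$, some planar network with $n$ zones has the following property. Every $\beta$-balanced rule that is fault immune for (G) has $\beta\ge c\log n$.*

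**Remarks:** (i) By Theorem 1, the order $\log n$ is optimal. On the worst network, no pricing rule beats regional rules by more than a constant factor, even if it gives up uniqueness and efficiency.

(ii) The proof applies to every norm satisfying (4). For $\Psi=|\langle\theta,\cdot\rangle|$, the left side of (4) is a non-negative multiple of a centered Gaussian density at $\langle\theta,t\rangle$. Hence every $L_1$ norm satisfies (4). For our networks, the proof therefore contains a logarithmic lower bound for linear embeddings into $L_1$, of the kind proved in [14], as a special case.

### B. Independent Prediction Errors

Theorem 3 uses strongly correlated errors. The overcharge remains unbounded without them.

**Theorem 4.** *There is an absolute constant $c'>0$ such that, on the networks of Theorem 3, every $\beta$-balanced rule that is fault immune for independent Gaussian errors has $\beta\ge c'\sqrt{\log n}$.*

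## V. A Three-Zone Example

Consider the ring $0$–$1$–$2$–$3$–$0$ with unit costs and marginal-cost prices. Utility $i$ is in zone $i$. The errors are independent Gaussians with standard deviations $\eta,1,\eta$, and we let $\eta\to0$.

Suppose first that all utilities bid their predictions. With probability tending to one, $|x_2|>|x_1|+|x_3|$, and then (1) gives $p=\operatorname{sgn}(x_2)\,(1,2,1)$. The price in zone 1 then does not react to the mismatch of utility 1. Hence $C_1=o(\eta)$.

Now let utility 3 bid $\mu_3=1/\eta$. With probability tending to one, $x_3>|x_1|+|x_2|$, which forces $p_3=1$. There are two main cases.

- If $x_2>|x_1|$, then $p=(1,2,1)$ as before.
- If $x_2<-|x_1|$, the surplus of zone 2 flows to zone 3 and bypasses zone 1. Then $p=(\operatorname{sgn}x_1,0,1)$.

Hence $C_1=(\tfrac12+o(1))\,\mathbb E|\epsilon_1|$, which is of order $\eta$. One faulty bid in a non-adjacent zone multiplies the balancing cost of utility 1 by an unbounded factor.

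## VI. Conclusion

With linear transfer costs and odd monotone prices, fault immunity needs no overcharge exactly on tree metrics. For non-negatively correlated Gaussian errors, the least overcharge on the worst network is $\Theta(\log n)$, and overlapping regional premiums attain it.

For independent errors alone, we have only placed the answer between $\Omega(\sqrt{\log n})$ and $O(\log n)$. Our lower bounds have very small constants, and they concern the worst realized mismatch rather than expected payments. Line limits and Kirchhoff's voltage law are outside the model.

## Appendix A: Summary of Theoretical Results

The table gives the least overcharge of a fault immune rule.

| Errors | No overcharge possible | Worst network with $n$ zones |
|---|---|---|
| Class (G) | iff tree metric (Theorem 2) | $\Theta(\log n)$ (Theorems 1, 3) |
| Class (I) | iff tree metric (Theorem 2) | $\Omega(\sqrt{\log n})$ and $O(\log n)$ (Theorems 1, 4) |

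## Appendix B: Proof of Theoretical Results

We first record some elementary facts. A 1-Lipschitz function on a subset of a metric space extends to the whole space (McShane's extension).

For a norm $\Psi$, let $q(x)$ be the subgradient at $x$ of least Euclidean length, and put $q_0=0$. Then $\langle y,q(x)\rangle\le\Psi(y)$ for all $y$, and $q_v=\partial_v\Psi$ wherever this partial derivative exists.

Let $\nu$ be the second derivative of the convex function $r\mapsto\Psi(x+r\mathbf 1_v)$. It is a non-negative measure of mass $2\Psi(\mathbf 1_v)$. With $\varphi$ the standard Gaussian density, integration by parts gives
$$h_v(x,s)=\int\varphi(r/s)\,\nu(dr),\qquad\omega_v(x,s)=\int(1-|r|/s)_+\,\nu(dr).\tag{5}$$
Hence $0\le h_v\le\Psi(\mathbf 1_v)$ and $0\le\omega_v\le2\Psi(\mathbf 1_v)$, and $\omega_v$ is non-decreasing in $s$. We also have $h_v(x,s)=s^{-1}\mathbb E[(X^2-1)\Psi(x+sX\mathbf 1_v)]$. So $h_v$ is continuous in $x$, and $h_v(\rho x,\rho s)=h_v(x,s)$ for $\rho>0$.

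Put $\kappa(r)=\min(1,|r|^{-\alpha})$. The kernel $\mathbb E(1-|r|/\xi)_+$ equals $1-\alpha|r|/(1+\alpha)$ for $|r|\le1$, and $|r|^{-\alpha}/(1+\alpha)$ otherwise. It lies between $\kappa/2$ and $\kappa$, and $\varphi\le\kappa/2$. Therefore
$$h_v(x,s)\le\tfrac12\int\kappa(r/s)\,\nu(dr)\le W_v(x,s)\le\int\kappa(r/s)\,\nu(dr).\tag{6}$$
For $\rho\ge1$, the density of $\rho\xi$ is at most $\rho^\alpha$ times that of $\xi$. Hence
$$W_v(x,\rho s)\le\rho^\alpha W_v(x,s).\tag{7}$$
Since $\alpha\le1/4$, this factor is at most 2 when $\rho\le16$.

### 1. Proof of Theorem 1

*Part (1).* Rule (3) is an odd selection of subgradients of $\sum_Aw_A|x(A)|$, so it is a pricing rule.

Put $X_i=-\epsilon_i$. For a region $A$ that contains a utility, let $\mu_A$ and $S_A$ be the sums of the $\mu_i$ and of the $X_i$ over its utilities. In both classes $S_A$ has a symmetric unimodal density. In class (I), this is because sums of independent symmetric unimodal variables are symmetric unimodal [1, Lemma 1]. Define
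$$g_A(t)=\mathbb E\operatorname{sgn}(t+S_A),\qquad f_{i,A}(t)=\mathbb E[X_i\operatorname{sgn}(t+S_A)].$$
Then
$$C_i(\boldsymbol\mu)=\sum_{A\ni v(i)}w_A\big[\mu_ig_A(\mu_A)+f_{i,A}(\mu_A)\big].$$
We claim that, for $t\ne0$ and $v(i)\in A$,
$$tg_A(t)>0,\qquad 0\le f_{i,A}(0)-f_{i,A}(t)\le tg_A(t).\tag{8}$$
These are one-zone facts in the spirit of [1], and we include a short proof. By symmetry, take $t>0$. Then
$$g_A(t)=2\Pr(0<S_A<t)>0,\qquad f_{i,A}(0)-f_{i,A}(t)=2\,\mathbb E[X_i;\ 0<S_A<t].$$
The last expectation is non-negative in both classes.

- In class (G), $\mathbb E[X_i\mid S_A]$ is a non-negative multiple of $S_A$.
- In class (I), pair the values $X_i=\pm y$ with $y>0$. The variable $S_A-X_i$ is zero or symmetric unimodal, so it gives at least as much mass to $(-y,t-y)$ as to $(y,t+y)$.

These expectations, over all utilities in $A$, sum to $\mathbb E[S_A;\ 0<S_A<t]\le t\Pr(0<S_A<t)$. This proves (8).

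The inequality $f_{i,A}(t)\le f_{i,A}(0)$ gives fault immunity. The inequality $tg_A(t)+f_{i,A}(t)\ge f_{i,A}(0)$ shows that $\mathbf 0$ is an equilibrium.

Next, $\sum_iC_i=\sum_Aw_A\mathbb E|\mu_A+S_A|$, and the derivative of $\mathbb E|t+S_A|$ is $g_A(t)$. So the total cost is minimal exactly when all $\mu_A$ vanish. The function $\mathbb E\Phi(x)$ is even and convex in $\boldsymbol\mu$, so it is also minimal at $\mathbf 0$.

Finally, let $\boldsymbol\mu$ be any equilibrium. Then $C_i(\boldsymbol\mu)\le C_i(0,\boldsymbol\mu_{-i})\le C_i(\mathbf 0)$ for all $i$. Summing over $i$ shows that all $\mu_A$ vanish. If some $\mu_i\ne0$, then by (8) halving it gives utility $i$ the cost
$$\sum_{A\ni v(i)}w_A\Big[\tfrac{\mu_i}2\,g_A\big(-\tfrac{\mu_i}2\big)+f_{i,A}\big(-\tfrac{\mu_i}2\big)\Big]<\sum_{A\ni v(i)}w_Af_{i,A}(0)=C_i(\boldsymbol\mu).$$
This is a contradiction, so $\boldsymbol\mu=\mathbf 0$.

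*Part (2).* By [9], there is a random weighted tree $T$ containing $V\cup\{0\}$ such that $d_T\ge d$ always and $\mathbb E\,d_T\le\beta d$, where $\beta=O(\log(n+1))$. If $d$ is a tree metric, one tree gives $\beta=1$.

An edge of $T$ of length $\ell_e$ separates a set $A_e$ of zones from the hub. The balancing cost for $d_T$ is $\Phi_T(x)=\sum_e\ell_e|x(A_e)|$. We have $\Phi_T\ge\Phi$, and routing an optimal plan for $d$ through $T$ gives $\mathbb E\Phi_T\le\beta\Phi$. The regional rule with $w_A=\mathbb E\sum_{e:A_e=A}\ell_e$ has revenue $\mathbb E\Phi_T(x)$, so it is $\beta$-balanced. ∎

### 2. Proof of Lemma 1

*Step 1: reduction to a bounded rule.* Monotonicity at the pairs $(x,y)$ and $(x,-y)$, together with (2), gives
$$|\langle x,p(y)\rangle+\langle y,p(x)\rangle|\le\beta\Phi(x)+\beta\Phi(y).$$
Taking $x=\Lambda\mathbf 1_v$ and dividing by $\Lambda$, we get
$$\big|p_v(y)+\langle y,p(\Lambda\mathbf 1_v)/\Lambda\rangle\big|\le\beta d(v,0)+\beta\Phi(y)/\Lambda .$$
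Letting $y$ range over a basis shows that $p(\Lambda\mathbf 1_v)/\Lambda$ stays bounded as $\Lambda\to\infty$. Passing to a convergent subsequence gives a matrix $B$ such that $\tilde p(y)=p(y)-By$ is bounded.

By (2), the quadratic form $\langle y,By\rangle$ grows at most linearly, so it vanishes. Hence $\tilde p$ is odd, monotone, and $\beta$-balanced. Also $B_{vv}=0$. So $p$ and $\tilde p$ give the same expected cost to a utility with $\mu_i=0$ whose error is independent of all the others.

*Step 2: the norm.* Define $\Psi(y)=\sup_x\langle y,\tilde p(x)\rangle$. It is finite, even, sublinear, and at least $\Phi$, so it is a norm. Monotonicity gives
$$\langle y,\tilde p(\Lambda y)\rangle\ge\langle y,\tilde p(x)\rangle+\langle x,\tilde p(\Lambda y)-\tilde p(x)\rangle/\Lambda .$$
Thus $\langle y,\tilde p(\Lambda y)\rangle\to\Psi(y)$ as $\Lambda\to\infty$, and (2) gives $\Psi\le\beta\Phi$. Every limit point of $\tilde p(\Lambda y)$ is then a subgradient of $\Psi$ at $y$. So $\tilde p_m(\Lambda y)\to\partial_m\Psi(y)$ whenever this derivative exists. It exists at all but countably many points of each line parallel to $\mathbf 1_m$.

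*Step 3: the inequality.* Place a rational utility with mismatch $\Lambda\sigma X$ in zone $m$. Place one more utility in every zone, with joint mismatch $\Lambda(t+Y+\eta Y')$. Here $Y'$ is a standard Gaussian vector, $X,Y,Y'$ are independent, and $\Lambda t$ is the vector of faulty bids.

The errors are independent Gaussians if $Y$ has diagonal covariance. They are in class (G) if the covariance of $Y$ has non-negative entries. Apply Definition 2 to the first utility and divide by $\Lambda\sigma$. Let $\Lambda\to\infty$ and then $\eta\to0$. Dominated convergence and the continuity of $h_m$ give (4). ∎

### 3. Proof of Theorem 2

Theorem 1 gives (a)⇒(b), and (b)⇒(c) is immediate. Assume (c). By Lemma 1, $\Psi=\Phi$ satisfies (4) for diagonal covariances.

Fix distinct zones $a,b,m$. Let $s(x)$ be the length of the interval of values $q_m$ taken by the maximizers in (1). This is the jump of the $m$-th partial derivative of $\Phi$ at $x$. So by (5), $h_m(x,\sigma)\to\varphi(0)s(x)$ as $\sigma\to0$. Let $Y$ be a standard Gaussian vector in the plane spanned by $\mathbf 1_a,\mathbf 1_b$. Then
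$$\mathbb E\,s(Y+t)\le\mathbb E\,s(Y)\quad\text{for all }t.\tag{9}$$

Let $\mathcal H$ be the polygon of 1-Lipschitz functions $q$ on $\{0,a,b\}$ with $q_0=0$. Suppose $x$ lies in the open normal cone of a vertex $q$ of $\mathcal H$. By McShane's extension,
$$s(x)=s_q:=\min_{u,v\in\{0,a,b\}}\big[d(m,u)+d(m,v)-|q_u-q_v|\big].\tag{10}$$
Sending $t$ to infinity inside this cone, (9) gives $s_q\le\mathbb E\,s(Y)$. But $\mathbb E\,s(Y)$ is an average of all the $s_q$ with positive weights. Hence all $s_q$ are equal.

For distinct $u,v\in\{0,a,b\}$, put $\delta_{uv}=d(m,u)+d(m,v)-d(u,v)$. Suppose one of these three numbers, $\delta_{uv}$, is strictly smaller than the other two. Let $w$ be the third point. We compare two vertices of $\mathcal H$.

- At the vertex $q=d(u,\cdot)-d(u,0)$ we have $|q_u-q_v|=d(u,v)$, so $s_q\le\delta_{uv}$.
- At the vertex $q=d(w,\cdot)-d(w,0)$ we have $|q_u-q_v|<d(u,v)$. Otherwise, say, $d(w,u)=d(w,v)+d(v,u)$, and the triangle inequality would give $\delta_{uw}\le\delta_{uv}$. So the term of (10) for the pair $u,v$ exceeds $\delta_{uv}$. Every other term, including the diagonal ones, is at least $\min(\delta_{uw},\delta_{vw})$. Hence $s_q>\delta_{uv}$.

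This contradicts the equality of the $s_q$. So the least of the three numbers is attained twice. Equivalently, the largest of
$$d(0,a)+d(b,m),\qquad d(0,b)+d(a,m),\qquad d(0,m)+d(a,b)$$
is attained twice. This is the four-point condition for the quadruples containing $0$. If it holds for all quadruples containing one fixed point, it holds for all quadruples [18, §1.1]. A finite metric that satisfies it for all quadruples is a tree metric [19]. ∎

### 4. Proof of Lemma 2

The left side equals $\mathbb E\langle S,q(Y+S)\rangle$. By convexity, this is at least $\mathbb E\Psi(Y+S)-\mathbb E\Psi(Y)$. Jensen's inequality gives $\mathbb E\Psi(Y+S)\ge\mathbb E\Psi(S)$. ∎

### 5. Proof of Lemma 3

Put $\phi(z)=h_m(z_1u^+-z_2u^-,\sigma)$ and $F(\rho)=\mathbb E\phi(\rho Z)$, where $Z=(Z_1,Z_2)$. The function $\phi$ is bounded and non-negative. The covariance of $Z_1u^+-Z_2u^-$ has non-negative entries, so (4) gives
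$$\mathbb E\phi(t+\rho Z)\le F(\rho)\qquad(t\in\mathbb R^2,\ \rho>0).\tag{11}$$

Let $\mathcal P=[1,2]^2$ and $\mathcal P'=[5/4,7/4]^2$. For $\tau\in(0,1)$, write $Z=T+\tau Z'$ with independent $T\sim N(0,(1-\tau^2)I)$ and $Z'\sim N(0,I)$. Given $Z=z$, the vector $T$ is Gaussian with mean $(1-\tau^2)z$ and covariance $\tau^2(1-\tau^2)I$. For small $\tau$ and all $z\notin\mathcal P$, this mean is at distance at least $1/8$ from $\mathcal P'$. Hence
$$\varepsilon(\tau):=\sup_{z\notin\mathcal P}\Pr(T\in\mathcal P'\mid Z=z)\to0\quad\text{as }\tau\to0.$$
Meanwhile $\Pr(T\notin\mathcal P')\to\Pr(Z\notin\mathcal P')<1$. So we can fix $\tau$ with
$$\theta:=\frac{\Pr(T\notin\mathcal P')}{1-\varepsilon(\tau)}<1 .$$
We then fix $\alpha\in(0,1/4]$ with $\theta\tau^{-\alpha}<1$.

Conditioning first on $Z$, and then on $T$ with (11), we obtain
$$(1-\varepsilon(\tau))\,\mathbb E[\phi(\rho Z);\,Z\notin\mathcal P]\le\mathbb E[\phi(\rho Z);\,T\notin\mathcal P']\le\Pr(T\notin\mathcal P')\,F(\tau\rho).$$
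The density of $Z$ is at most 1, so $F(\rho)\le\int_{\mathcal P}\phi(\rho z)\,dz+\theta F(\tau\rho)$. Since $F$ is bounded, iteration gives
$$F(1)\le\sum_{i\ge0}\theta^i\int_{\mathcal P}\phi(\tau^iz)\,dz .$$
Write $x=z_1u^+-z_2u^-$. Homogeneity, (6), and (7) give
$$\phi(\tau^iz)=h_m(x,\tau^{-i}\sigma)\le\tau^{-i\alpha}W_m(x,\sigma).$$
The lemma follows with $c_1=(1-\theta\tau^{-\alpha})^{-1}$. ∎

### 6. Proof of Lemma 4

Fix $z$ and define
$$\Pi_j=K^{-j}\sum_{e=(a,b)\in E_j}\mathbb E\,[q_b(x_e)-q_a(x_e)],$$
$$Q_j=K^{-(j-1)}\sum_{e=(a,b)\in E_{j-1}}\mathbb E\,[W_a(x_e,\sigma_j)+W_b(x_e,\sigma_j)].$$
The endpoints of an edge in $E_j$ are at distance $2^{-j}$, so $|\Pi_j|\le\beta$. Since $W_0=0$, we also have $Q_1\le2\beta$.

In Steps 1 and 2, fix $m\in V_j$ with $e(m)=(a,b)$ and condition on $x=x_{e(m)}$. Put
$$s=\sigma_j\xi_j,\qquad y^+=z_1s\mathbf 1_m,\qquad y^-=-z_2s\mathbf 1_m,\qquad x^\pm=x+y^\pm .$$
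Then $x^+=x_{(a,m)}$ and $x^-=x_{(m,b)}$. Let
$$R(y)=\Psi(x+y)-\Psi(x)-\langle y,q(x)\rangle .$$
The function $R$ is convex and non-negative, with $R(0)=0$. It has the subgradient $q(x+y)-q(x)$ at $y$, and $R(r\mathbf 1_v)+R(-r\mathbf 1_v)=r\,\omega_v(x,r)$.

*Step 1: growth of the price difference.* Since $z_1,z_2\ge1$, convexity gives
$$q_m(x^+)-q_m(x^-)\ge\omega_m(x,s).$$
We must also control the prices at $a$ and $b$. Since $z_1\le2$,
$$8s\,[q_a(x^+)-q_a(x)]\le R(y^++8s\mathbf 1_a)\le\tfrac12R(4s\mathbf 1_m)+\tfrac12R(16s\mathbf 1_a).$$
In the same way,
$$8s\,[q_b(x)-q_b(x^-)]\le\tfrac12R(-4s\mathbf 1_m)+\tfrac12R(-16s\mathbf 1_b).$$
Combining the three inequalities,
$$\begin{aligned}&[q_m(x^+)-q_a(x^+)]+[q_b(x^-)-q_m(x^-)]-[q_b(x)-q_a(x)]\\&\qquad\ge\omega_m(x,s)-\tfrac14\omega_m(x,4s)-\omega_a(x,16s)-\omega_b(x,16s).\end{aligned}$$
Take expectations, apply (7), and sum over $m\in V_j$ with weight $K^{-j}$. This gives
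$$\Pi_j-\Pi_{j-1}\ge\tfrac12J_j-2Q_j.\tag{12}$$

*Step 2: moving the base point.* Let $\xi'$ be an independent copy of $\xi$, and put $r=2\sigma_j\max(\xi_j,\xi')$. For $y\in\{y^+,y^-\}$ and any $v$,
$$\begin{aligned}r\,\omega_v(x+y,r)&\le R(y+r\mathbf 1_v)+R(y-r\mathbf 1_v)\\&\le R(2y)+\tfrac12\big[R(2r\mathbf 1_v)+R(-2r\mathbf 1_v)\big]\\&\le2r\,\omega_m(x,2r)+r\,\omega_v(x,2r).\end{aligned}$$
We have $\omega_v(x+y,\sigma_j\xi')\le\omega_v(x+y,r)$. By (7), we also have $\mathbb E\,\omega_v(x,2r)\le2W_v(x,4\sigma_j)\le4W_v(x,\sigma_j)$, and likewise for $m$. Therefore
$$\mathbb E\big[W_v(x^\pm,\sigma_j)\mid x\big]\le8W_m(x,\sigma_j)+4W_v(x,\sigma_j).\tag{13}$$

*Step 3: shrinking the scale.* There is a constant $c_2$, depending only on $\alpha$, such that
$$\mathbb E|y-\Lambda\xi|^{-\alpha}\le c_2\,\mathbb E\,\kappa(y-\Lambda\xi)\qquad(y\in\mathbb R,\ \Lambda\ge1).\tag{14}$$
Indeed, $\kappa(\Lambda r)\ge\Lambda^{-\alpha}\kappa(r)$, so scaling reduces (14) to $\Lambda=1$. The two integrands then agree where $|y-\xi|\ge1$. On $(y-1,y+1)$ the density of $\xi$ is $O((2+|y|)^{-\alpha})$. Since $\alpha<1$, this interval contributes $O((2+|y|)^{-\alpha})$ to the left side. Finally, $\mathbb E\kappa(y-\xi)\ge\Pr(\xi\le2)\,(2+|y|)^{-\alpha}$. This proves (14).

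Now let $v\ne0$ be an endpoint of $e\in E_j$, with $v\in V_\ell$. The $v$-coordinate of $x_e$ has the form $\pm\Lambda\sigma_j\xi_\ell$ for a constant $\Lambda\ge1$. It is independent of the other coordinates, because $x_e$ has exactly one non-zero coordinate in each of the levels $0,\dots,j$.

Condition on the other coordinates. Apply (6) on the resulting line, use $\kappa(\lambda r)\le\lambda^{-\alpha}|r|^{-\alpha}$, and integrate (14) against $\nu$. We obtain
$$\mathbb E\,W_v(x_e,\sigma_{j+1})\le2c_2\lambda^{-\alpha}\,\mathbb E\,W_v(x_e,\sigma_j).\tag{15}$$

*Step 4: summation.* Each $m\in V_j$ contributes four terms to $Q_{j+1}$: those of $a$ and $m$ at $x^+$, and those of $m$ and $b$ at $x^-$. By (15) and (13),
$$Q_{j+1}\le2c_2\lambda^{-\alpha}(40J_j+4Q_j).$$
Fix $\lambda\ge3$ with $80c_2\lambda^{-\alpha}\le1/9$. Then $Q_{j+1}\le(J_j+Q_j)/9$. With all sums over $1\le j\le k$, this and $Q_1\le2\beta$ give $\sum Q_j\le\frac94\beta+\frac18\sum J_j$. Summing (12),
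$$2\beta\ge\Pi_k-\Pi_0\ge\tfrac14\sum J_j-\tfrac92\beta .$$
Hence $\sum J_j\le26\beta$. ∎

### 7. Proof of Theorem 3

Take $\alpha$ and $\lambda$ from Lemmas 3 and 4. Put $M=3^{1/\alpha}$ and $K=\lceil18\lambda^2M^2\rceil$. These are absolute constants. Consider the diamond network with $k$ levels, and let $\Psi$ be the norm from Lemma 1.

*Step 1: the cost created at each level.* With independent standard Gaussians $X_v$, define
$$\Gamma_j=K^{-j}\,\mathbb E\,\Psi\Big(\sum_{v\in V_j}X_v\mathbf 1_v\Big),\qquad L_j=\Gamma_j-\sum_{\ell<j}3^{\ell-j}\Gamma_\ell .$$
Let $j\ge1$. Distinct zones in $V_j$ are at distance at least $2^{1-j}$ from each other and at least $2^{-j}$ from the hub. So $q_v=2^{-j}\operatorname{sgn}X_v$ on $V_j$ extends to a feasible vector in (1). Hence
$$\Gamma_j\ge K^{-j}\,2^{-j}\,|V_j|\sqrt{2/\pi}>1/3 .$$
Since $\Gamma_0\le\beta$, we get
$$\sum_{j=1}^kL_j\ge\tfrac12\sum_{j=1}^k\Gamma_j-\tfrac12\Gamma_0\ge\frac k6-\frac\beta2.\tag{16}$$

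*Step 2: charging this cost to the zones of level $j$.* Fix $j\ge1$ and condition on $\xi_0,\dots,\xi_{j-1}$. With independent standard Gaussians $Z_{e,1},Z_{e,2}$, put
$$Y_e=Z_{e,1}u_e^+-Z_{e,2}u_e^-,\qquad Y=\sum_{e\in E_{j-1}}Y_e,\qquad S=\sigma_j\sum_{m\in V_j}X_m\mathbf 1_m .$$
For $m\in V_j$, the vector $Y+S-\sigma_jX_m\mathbf 1_m$ is $Y_{e(m)}$ plus an independent shift. So (4) and Lemma 2 give
$$K^{-j}\sum_{m\in V_j}\mathbb E\,h_m(Y_{e(m)},\sigma_j)\ge\Gamma_j-\frac{\mathbb E\Psi(Y)}{\sigma_jK^j}.\tag{17}$$

Each $Y_e$ has exactly one non-zero coordinate in each level $\ell<j$. By symmetry, every zone of $V_\ell$ occurs for the same number of edges $e$. So the coordinates of $Y$ on $V_\ell$ are independent Gaussians with variance
$$\sigma_\ell^2\xi_\ell^2\,|E_{j-1}|/|V_\ell|\le\sigma_\ell^2\xi_\ell^2(2K)^{j-\ell}.$$
The triangle inequality over the levels gives
$$\frac{\mathbb E\Psi(Y)}{\sigma_jK^j}\le\sum_{\ell<j}\xi_\ell\big(\lambda\sqrt{2/K}\big)^{j-\ell}\Gamma_\ell\le\sum_{\ell<j}\xi_\ell\,(3M)^{\ell-j}\Gamma_\ell .$$

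With probability at least $1-\sum_{i\ge1}M^{-\alpha i}=1/2$, we have $\xi_\ell\le M^{j-\ell}$ for all $\ell<j$. On this event the left side of (17) is at least $L_j$, and it is always non-negative. Averaging over the $\xi_\ell$ and applying Lemma 3, we obtain
$$\tfrac12L_j\le c_1\int_{[1,2]^2}J_j(z)\,dz .$$

*Step 3: conclusion.* Sum over $j$, and use (16) and Lemma 4:
$$\frac k{12}-\frac\beta4\le26c_1\beta .$$
Thus $\beta\ge k/(312c_1+3)$.

Given $n\ge2K$, take the largest $k$ with $(2K)^k\le n$, and attach the missing zones to the hub as leaves. The restriction of $\Psi$ to the original zones retains all the properties in Lemma 1, so the bound persists. For $n<2K$, the bound $\beta\ge1$ suffices once $c$ is small enough. ∎

### 8. Proof of Theorem 4

We keep $\lambda$, $K$, $\Gamma_j$, and $L_j$ from the previous proof. Inequality (16) still holds, but (4) is now available only for diagonal covariances. Write $\sigma_v=\sigma_j$ for $v\in V_j$.

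For $\gamma\in\{1,\dots,K\}^k$, let $P_\gamma$ be the set of zones on the path from $0$ to $v_0$ that takes branch $\gamma_j$ at every split of level $j$. Put
$$S_\gamma=\sum_{v\in P_\gamma}\sigma_vX_v\mathbf 1_v,\qquad \pi_v^\gamma=\mathbb E[X_vq_v(S_\gamma)]=\mathbb E\,h_v(S_\gamma-\sigma_vX_v\mathbf 1_v,\sigma_v).$$
Let $\bar\pi_j\ge0$ be the average over $\gamma$ of $\sum_{v\in P_\gamma\cap V_j}\pi_v^\gamma$.

*Step 1: upper bound on the payments.* Fix $\gamma$. Let $H$ be the Hessian at $0$ of the smooth convex function $y\mapsto\mathbb E\Psi(y+S_\gamma)$ on $\mathbb R^{P_\gamma}$. Gaussian integration by parts gives $\mathbb E[X_uq_v(S_\gamma)]=\sigma_uH_{uv}$. Convexity gives $|H_{uv}|\le(H_{uu}+H_{vv})/2$.

So for $m\in P_\gamma\setminus\{v_0\}$ with $e(m)=(a,b)$,
$$\mathbb E\Big[X_m\Big(q_m-\frac{q_a+q_b}2\Big)(S_\gamma)\Big]\ge\frac12\pi_m^\gamma-\frac14\sum_{u\in\{a,b\}\setminus\{0\}}\frac{\sigma_m}{\sigma_u}\pi_u^\gamma .$$
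A zone $u$ occurs in the last sum for at most two zones $m$ of each later level. Its coefficients $\sigma_m/\sigma_u$ therefore add up to at most $2/(\lambda-1)\le1$. Summing over $m$ gives
$$\frac14\sum_{m\ne v_0}\pi_m^\gamma-\frac14\pi_{v_0}^\gamma\le\mathbb E\langle\zeta,q(S_\gamma)\rangle\le\beta\,\mathbb E\Phi(\zeta),$$
where
$$\zeta=\sum_{m\in P_\gamma\setminus\{v_0\}}X_m\Big(\mathbf 1_m-\frac{\mathbf 1_a+\mathbf 1_b}2\Big),\qquad (a,b)=e(m).$$

Route $\zeta$ along the path, which has length 1. The flow on each edge is a sum of $k$ terms $\pm X_m/2$, one for each level. Hence $\mathbb E\Phi(\zeta)\le\sqrt k/2$. Since $\pi_{v_0}^\gamma\le\beta$, averaging over $\gamma$ gives
$$\sum_{j=1}^k\bar\pi_j\le3\beta\sqrt k.\tag{18}$$

*Step 2: lower bound on the payments.* Fix $j\ge1$ and $\gamma_{j+1},\dots,\gamma_k$. The $K^j$ corresponding paths cover $V_0,\dots,V_j$, and they are disjoint at all levels from $j$ on. Let $U$ be the set of their zones at those levels.

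Apply Lemma 2 with $s_m=\sigma_m$ and $Y=\sum_{\ell<j}\sum_{v\in V_\ell}\sigma_\ell X_v\mathbf 1_v$. For $m\in U\cap P_\gamma$, the errors off $P_\gamma$ form an independent shift. So by (4), the term of $m$ in Lemma 2 is at most $\sigma_m\pi_m^\gamma$. Jensen's inequality gives $\mathbb E\Psi(S)\ge\sigma_jK^j\Gamma_j$, and the triangle inequality gives $\mathbb E\Psi(Y)\le\sum_{\ell<j}\sigma_\ell K^\ell\Gamma_\ell$.

Divide by $\sigma_jK^j$, average over $\gamma_{j+1},\dots,\gamma_k$, and use $\lambda/K\le1/3$. We obtain
$$\sum_{i=j}^k\lambda^{j-i}\,\bar\pi_i\ge L_j .$$
Summing over $j$ and using (16) and (18),
$$\frac k6-\frac\beta2\le\frac32\sum_{i=1}^k\bar\pi_i\le\frac92\beta\sqrt k .$$
Thus $\beta\ge\sqrt k/30$. The passage to every $n$ is the same as in the proof of Theorem 3. ∎
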